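\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Uncoded Transmission Is Optimal for Learning over\\ Large Multiple Access Channels with Unknown Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parameter server learns a $d$-dimensional model from $N$ devices over a fading multiple access channel. Phases are aligned, but the gains are unknown and change every $\ell$ channel uses. We determine the minimax excess risk, including its leading constant, over all protocols, with arbitrary encoders and unlimited noiseless feedback. For smooth $\mu$-strongly convex objectives and $Kd$ channel uses, the risk is $(1+o(1))G/(2\mu N\gamma K)$. Here $G$ is the power of the local gradients at the optimum and $\gamma$ is an effective signal-to-noise ratio. The formula holds from the end of an accelerated transient until $K$ reaches $N/\ell$, up to logarithmic factors, and uncoded gradient transmission attains it. The limit $N/\ell$ is a true threshold: beyond it, a digital scheme needs a number of rounds that is only polylogarithmic in the accuracy. The core of the paper is a source--channel converse. For summing independent Gaussian vectors, uncoded repetition is asymptotically optimal among all feedback codes, at every integer bandwidth expansion below the threshold. We also obtain the minimax order for convex objectives.
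\end{abstract}

\section{Introduction}

We study a wireless network in which $N$ nodes hold loss functions $f_1,\dots,f_N$ on $\R^d$, and a parameter server (PS) seeks
\begin{equation}\label{eq:problem}
\theta^*\in\arg\min_\theta F(\theta),\qquad F=\frac1N\sum_{n=1}^N f_n .
\end{equation}
In over-the-air learning, all nodes send uncoded gradients at once and the multiple access channel (MAC) adds them. If the fading gains are not cancelled, each gradient arrives with a random weight. Paul, Friedman and Cohen \cite{PFC} showed that momentum still accelerates learning on this channel. The error bound for their AGMA algorithm consists of the centralized accelerated rate and a floor proportional to
\begin{equation}\label{eq:floor}
\frac{1}{\mu_h^2}\Big(\frac{\sigma_h^2G}{N}+\frac{d\sigma_w^2}{E_NN^2}\Big).
\end{equation}
Here $\mu_h$ and $\sigma_h^2$ are the mean and variance of the gains, $\sigma_w^2$ is the noise variance, $G$ bounds the gradient power, and $E_N$ is the transmit power coefficient.

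Is \eqref{eq:floor} a property of the algorithm or of the channel? Averaging $K$ uncoded rounds divides it only by $K$. Much more seems possible, since the PS has an error-free downlink, and since on a channel with known gains coding makes the aggregation error decay exponentially in $K$. We prove that in a large network no protocol improves on averaging, even by a constant factor.

\subsection{Related work}

Analog gradient aggregation has been analyzed with channel inversion \cite{AG,ZWH}, with time-varying precoding \cite{COTAF}, and without gain correction \cite{SC,PFC}. These papers give upper bounds for particular schemes. Lower bounds for over-the-air stochastic optimization were proved in \cite{JMT} for one client and in \cite{Jha} for a Gaussian MAC. For statistical estimation, \cite{LBO} shows that analog schemes are within a logarithmic factor of optimal. Those converses combine sampling noise with the capacity of a channel without fading. In our problem each node knows its loss exactly, and a capacity argument gives only a bound that is exponentially small in $K$.

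Gastpar \cite{Gastpar} proved that uncoded transmission is exactly optimal in a Gaussian sensor network with one channel use per source sample. With more bandwidth, uncoded transmission is usually far from optimal. For sums of independent Gaussian sources over a MAC with unit gains, the lattice codes of Nazer and Gastpar \cite{NG} have distortion exponentially small in the bandwidth expansion once the per-node SNR is at least one. See \cite{SV} for related lower bounds. It is also known that the coherence length limits the number of useful transmit antennas in noncoherent communication \cite{MH}. We know of no earlier converse that gives the distortion of a sum, or the risk of learning, under unknown gains and feedback.

Several ideas in our proofs have earlier sources. Tracking the dependence that channel outputs create between users is the dependence-balance idea of Hekstra and Willems \cite{HW}. Conditioning until a posterior becomes concentrated is in the spirit of Austin \cite{Austin}. Hiding a shift of a sum inside its summands is related to the variational method of Ball, Barthe and Naor \cite{BBN}. We also use a determinant argument familiar from linear bandits \cite{APS}. Our algorithm combines AGMA with the anchors of SVRG \cite{JZ} and geometrically growing stages, as in \cite{GL,FGKS}. The main novelty lies in the converse.

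\subsection{Main Results}

A round consists of $d$ channel uses, and the gains are constant over $\ell$ channel uses. The model of \cite{PFC} has $\ell=d$.

First, we prove that uncoded repetition is asymptotically optimal for computing the sum of independent Gaussian vectors (Theorem~\ref{th:sum}). The bound is uniform in $d$, so it covers arbitrarily long block codes. It allows unlimited feedback, and it applies to Rayleigh, Rician and Nakagami gains, among others. It holds for every number of rounds $K$ up to $N/\ell$ divided by a polylogarithmic factor.

Second, we determine the minimax risk of strongly convex learning in this range (Theorem~\ref{th:strong}). After an accelerated transient, it equals \eqref{eq:floor} divided by $2\mu K$, up to a factor $1+o(1)$. We also show that the range cannot be extended beyond $N/\ell$ by more than logarithmic factors.

Third, for convex objectives we show that the minimax risk has the order of the square root of \eqref{eq:floor}, multiplied by $R/\sqrt K$, where $R$ bounds $\|\theta^*\|$ (Theorem~\ref{th:convex}).

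\section{Preliminaries}

Logarithms are natural unless marked otherwise. We write $D(\cdot\|\cdot)$ for relative entropy, $\mathcal N$ for the standard Gaussian law on $\R^d$, $\|x\|_A^2=x^\top Ax$, and $x_{-n}=(x_m)_{m\ne n}$. If a law $Q$ has mean $m$, then $\|m\|^2\le2D(Q\|\mathcal N)$.

\begin{lemma}[\cite{Nesterov,AST}]\label{lem:opt}
Let each $f_n$ be convex with $L$-Lipschitz gradient, and let $F$ be $\mu$-strongly convex. Then $\frac\mu2\|x-\theta^*\|^2\le F(x)-F(\theta^*)\le\frac1{2\mu}\|\nabla F(x)\|^2$, and
\begin{equation}\label{eq:coco}
\frac1N\sum_n\|\nabla f_n(x)-\nabla f_n(y)\|^2\le2L\big[F(x)-F(y)-\ip{\nabla F(y)}{x-y}\big].
\end{equation}
Put $q=\sqrt{\mu/L}$ and consider the step
\begin{equation}\label{eq:step}
z=\frac{\theta+qp}{1+q},\qquad \theta^+=z-\frac vL,\qquad p^+=(1-q)p+qz-\frac q\mu v .
\end{equation}
If $v=\nabla F(z)$, this step multiplies $F(\theta)-F(\theta^*)+\frac\mu2\|p-\theta^*\|^2$ by at most $1-q$.
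\end{lemma}

\begin{lemma}[\cite{Pinelis}]\label{lem:pinelis}
If $\zeta_m$ are independent centered vectors in a Hilbert space with $\|\zeta_m\|\le b_m$, then $\Pr(\|\sum_m\zeta_m\|\ge t)\le2\exp(-t^2/(2\sum_mb_m^2))$.
\end{lemma}

\begin{lemma}[Shifted composition, cf.\ \cite{AC}]\label{lem:shift}
Let $A,A',e$ be random vectors. Let $W$ be independent of them and centered Gaussian with covariance $\tau I$. Then
\[
D(A'+e+W\,\|\,A+W)\le D(A'\|A)+\E\|e\|^2/(2\tau).
\]
\end{lemma}

Lemma~\ref{lem:shift} follows by applying data processing and the chain rule to the pairs $(A',A'+e+W)$ and $(A,A+W)$, and then convexity.

\section{Network Model and Problem Statement}

Let $N\ge2$ and let $\ell$ divide $d$. Time is divided into slots of $\ell$ real channel uses, so that $K\ge1$ rounds contain $T=Kd/\ell$ slots. After phase correction and matched filtering, the PS receives in slot $t$
\[
Y_t=\sum_{n=1}^Nh_{n,t}X_{n,t}+W_t\in\R^\ell .
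\]
The entries of $W_t$ are independent centered Gaussians of variance $\sigma_w^2>0$. The gains $h_{n,t}$ are i.i.d.\ and independent of the noise, with mean $\mu_h>0$ and variance $\sigma_h^2$. Their law is known, but their values are given to no one. We assume that this law is sub-Gaussian, and has a density that is continuous and positive on an open interval of probability one. The interval may be unbounded.

\begin{definition}
In a $K$-round protocol, $X_{n,t}$ is any measurable function of the input of node $n$, a shared random seed, and $Y_1,\dots,Y_{t-1}$. The output is any measurable function of the seed and $Y_1,\dots,Y_T$. The protocol has power $P$ if $\E\sum_{n,t}\|X_{n,t}\|^2\le NKdP$.
\end{definition}

This includes pilots, scheduling, digital and lattice codes, unlimited local computation, and any use of the downlink. Put
\[
\SNR=\frac P{\sigma_w^2},\qquad
\gamma=\frac{\mu_h^2NP}{\sigma_h^2NP+\sigma_w^2}\le\frac{\mu_h^2}{\sigma_h^2},\qquad
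\Lambda=\log\big(N\ell(2+\SNR)\big).
\]

In the learning problem, the input of node $n$ is a convex function $f_n$ with $L$-Lipschitz gradient, and $\frac1N\sum_n\|\nabla f_n(\theta^*)\|^2\le G$. The \emph{strongly convex class} further requires that $F$ be $\mu$-strongly convex and that $F(0)-F(\theta^*)\le\Delta$. We write $\kappa=L/\mu$. The \emph{convex class} requires instead that $\|\theta^*\|\le R$. The minimax risk of a class is
\[
\mathcal R(K)=\inf\,\sup\,\E[F(\hat\theta)-F(\theta^*)].
\]
The supremum is over the class. The infimum is over $K$-round protocols that have power $P$ on every instance in the class.

Throughout, $\eta\in(0,1)$ is arbitrary. The positive constants $c,C$ depend only on $\eta$ and the gain law, and may change from line to line.

\section{The Anchored AGMA Algorithm}

Suppose that the nodes hold vectors $u_n$ with $\E\frac1N\sum_n\|u_n\|^2\le\Gamma$. In an \emph{uncoded round at level $\Gamma$}, node $n$ sends $\sqrt{dP/\Gamma}\,u_n$, and the PS divides the result by $N\mu_h\sqrt{dP/\Gamma}$. This meets the power constraint and returns $\frac1N\sum_nu_n+\zeta$, where
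\begin{equation}\label{eq:uncoded}
\E[\zeta\mid\text{past}]=0,\qquad
\E\|\zeta\|^2\le\frac{\Gamma}{\mu_h^2}\Big(\frac{\sigma_h^2}N+\frac{\sigma_w^2}{N^2P}\Big)=\frac\Gamma{N\gamma}.
\end{equation}

The algorithm works in stages. Each stage estimates the gradient at an anchor point and then runs accelerated steps in which only gradient differences are sent. For a target $\epsilon\in(0,\Delta]$ and a parameter $\tau\in(0,1/16]$, set
\[
J=\Big\lceil\frac{\log(\Delta/\epsilon)}{\log(1/\tau)}\Big\rceil,\qquad
\Delta_j=\epsilon\tau^{j-J},\qquad
\epsilon_j=\Big(\frac{1-\sqrt\tau}{1+\tau}\Big)^2\Delta_{j+1},
\]
\[
\omega=\frac{\tau^2}8,\qquad
b=\Big\lceil\frac{28\sqrt\kappa}{\omega N\gamma}\Big\rceil,\qquad
k_0=\Big\lceil\sqrt\kappa\log\frac1\omega\Big\rceil .
\]

\begin{algorithm}
\caption{Anchored AGMA}\label{alg}
\begin{algorithmic}[1]
\State $\bar\theta\gets0$
\For{$j=0,\dots,J-1$}
\State Obtain $\hat g$ with $\E\|\hat g-\nabla F(\bar\theta)\|^2\le2\mu\epsilon_j$, and set $\theta=p=\bar\theta$ \label{line:anchor}
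\For{$k=0,\dots,k_0-1$}
\State The PS broadcasts the point $z$ of \eqref{eq:step}
\State The nodes send $\nabla f_n(z)-\nabla f_n(\bar\theta)$ in $b$ uncoded rounds at level $112L(\Delta_j+\epsilon_j)$
\State The PS sets $v$ to $\hat g$ plus the average of the $b$ results, and applies \eqref{eq:step}
\EndFor
\State $\bar\theta\gets\theta$ if $\|\theta\|\le2\sqrt{2\Delta/\mu}$, and $\bar\theta\gets0$ otherwise
\EndFor
\State \Return $\bar\theta$
\end{algorithmic}
\end{algorithm}

An \emph{uncoded anchor} implements line~\ref{line:anchor} by averaging $\lceil\Gamma_j/(2\mu N\gamma\epsilon_j)\rceil$ uncoded rounds of the vectors $\nabla f_n(\bar\theta)$, at level $\Gamma_j=(\sqrt G+\sqrt{2L\Delta_j})^2$. A \emph{digital anchor} uses the pilot-based scheme of Lemma~\ref{lem:digital} in the Appendix.

\section{Performance Analysis}

\subsection{Computing a Sum}

We begin with the aggregation problem that underlies all the lower bounds. Node $n$ holds $g_n\sim\mathcal N$, independently of the other nodes, and the PS estimates $S=\sum_ng_n$. Here the power is averaged over the inputs as well.

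\begin{theorem}\label{th:sum}
Sending $\sqrt P\,g_n$ in each of $K$ rounds, with a linear decoder, gives $\E\|\hat S-S\|^2=Nd/(1+K\gamma)$. Conversely, every $K$-round protocol of power $P$ satisfies
\begin{align}
\E\|\hat S-S\|^2&\ge(1-\eta)\,\frac{Nd}{1+K\gamma}&&\text{if }K\ell\Lambda^4\le cN,\label{eq:sumA}\\
\E\|\hat S-S\|^2&\ge d\exp(-CK\ell\Lambda^4/N)&&\text{for all }K.\label{eq:sumB}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:sum}. It rests on two facts. If the PS knows the sum well while knowing little about each summand, then the summands must be strongly dependent given its observations. But one slot can create only a limited amount of dependence, because the unknown gains of the other nodes mask the signal of any one node. Masking fails for a few dominant signals in each slot. We reveal those signals to the PS in a way that creates no dependence.

\subsubsection{Effect of coding and feedback}
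Fix $K$, $\ell$ and the SNR, and let $N\to\infty$. The optimal normalized distortion tends to $1/(1+K\mu_h^2/\sigma_h^2)$, uniformly in $d$. Thus an arbitrarily small fixed uncertainty in the gains replaces the exponential decay of \cite{NG} by decay of order $1/K$. The limit depends on the gain law only through its coefficient of variation.

\subsubsection{Effect of power}
The SNR enters the range of \eqref{eq:sumA} only through $\Lambda$. Even power that grows polynomially in $N$ cannot overcome the fading term.

\subsection{Learning under a Strongly Convex Objective}

Define the length of the transient by
\[
K_{\rm acc}(\epsilon)=\Big(\sqrt\kappa+\frac\kappa{N\gamma}\Big)\log\frac{2\Delta}\epsilon .
\]
When $N\gamma\ge\sqrt\kappa$, this has the order of the centralized accelerated iteration count.

\begin{theorem}\label{th:strong}
Consider the strongly convex class, and let $\epsilon\in(0,\Delta]$.
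\begin{enumerate}
\item[(i)] Let $\Delta\ge G/(2\mu)$. If $K\ell\Lambda^4\le cN$, then
\[
\mathcal R(K)\ge\frac{(1-\eta)\,G}{2\mu N(1+K\gamma)} .
\]
Moreover, $\mathcal R(K)\ge\frac{G}{40\mu N^2}\exp(-CK\ell\Lambda^4/N)$ for all $K$.
\item[(ii)] With uncoded anchors and a suitable $\tau=\tau(\eta)$, Algorithm~\ref{alg} has risk at most $\epsilon$ and uses at most
\[
(1+\eta)\frac{G}{2\mu N\gamma\epsilon}+CK_{\rm acc}(\epsilon)\quad\text{rounds}.
\]
\item[(iii)] Let $\SNR\ge1$. With digital anchors and $\tau=1/16$, Algorithm~\ref{alg} has risk at most $\epsilon$ and uses at most
\[
C\Big\lceil\frac N\ell\Big\rceil\log^5\frac{2dN\kappa(\Delta+G/\mu)}\epsilon+CK_{\rm acc}(\epsilon)\quad\text{rounds}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:strong}. We discuss three consequences.

\subsubsection{The minimax risk}
Fix the gain law and let $\Delta\ge G/(2\mu)$. Let the other parameters vary so that $K\gamma\to\infty$, $K\ell\Lambda^4/N\to0$ and $K_{\rm acc}\big(G/(2\mu N\gamma K)\big)=o(K)$. With $E_N=dP/G$, parts (i) and (ii) give
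\begin{equation}\label{eq:minimax}
\boxed{\;\mathcal R(K)=\frac{1+o(1)}{2\mu K\mu_h^2}\Big(\frac{\sigma_h^2G}{N}+\frac{d\sigma_w^2}{E_NN^2}\Big).\;}
\end{equation}
Both terms of \eqref{eq:floor} are therefore properties of the channel. The floor in \cite[Theorem 1]{PFC}, at stepsize $1/(\mu_hL)$, equals the leading term of \eqref{eq:minimax} evaluated at $K=\sqrt\kappa/2$.

\subsubsection{The threshold}
Suppose that $\SNR\ge1$ and $\ell\le N$. Apart from the transient and logarithmic factors, accuracy $\epsilon$ costs
\[
\min\Big\{\frac{G}{\mu N\gamma\epsilon},\ \frac N\ell\Big\}\quad\text{rounds}.
\]
The second term is the time needed to serve the nodes in groups small enough for their gains to be measured. No protocol improves on $1/K$ decay substantially before that time.

\subsubsection{Scope of the converse}
The converse concerns protocols that, like AGMA, use phase alignment but not the current gains. It also applies when $h_{n,t}$ models an i.i.d.\ residual gain left by imperfect inversion. It does not apply to nodes that know and invert their gains exactly. We do not claim that the transient $K_{\rm acc}$ is necessary.

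\subsection{Learning under a Convex Objective}

\begin{theorem}\label{th:convex}
Consider the convex class.
\begin{enumerate}
\item[(i)] If $d\ge\log N$, $K\gamma\ge1$, $K\ell\Lambda^4\le cN$ and $L^2R^2\ge10G/(N\gamma K)$, then
\[
\mathcal R(K)\ge\frac R{90}\sqrt{\frac G{N\gamma K}} .
\]
\item[(ii)] For $0<\epsilon\le LR^2$, uncoded transmission attains risk $\epsilon$ within
\[
C\frac{GR^2}{N\gamma\epsilon^2}+C\Big(\sqrt{\frac{LR^2}\epsilon}+\frac{LR^2}{N\gamma\epsilon}\Big)\log\frac{2LR^2}\epsilon\quad\text{rounds}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:convex}. In the range of (i), the two parts match up to a constant once the first term in (ii) dominates. Unlike \cite[Theorem 2]{PFC}, part (ii) places no limit on the number of iterations.

\section{Conclusion}

In a large network with unknown gains, uncoded aggregation is asymptotically optimal among all interactive protocols until the number of rounds approaches $N/\ell$. This gives the minimax risk of strongly convex over-the-air learning with its exact constant, and its order in the convex case. The logarithmic factors at the threshold, and the risk inside that window, remain open.

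\section{Appendix}

We rescale the signals so that $\sigma_w=1$ and $P=\SNR$.

\subsection{Lemmas}

\begin{lemma}\label{lem:rect}
Let $M$ be a countably valued function of $(U,V)$ whose level sets are Cartesian products. Then $I(U;V\mid M)\le I(U;V)$.
\end{lemma}

\emph{Proof.} Let $Q=P_U\times P_V$. By the chain rule,
\[
I(U;V)=D(P_{UV}\|Q)\ge\sum_m\Pr(M=m)\,D(P_{UV|M=m}\|Q_{|M=m}).
\]
Each $Q_{|M=m}$ is a product law, so each divergence on the right is at least $I(U;V\mid M=m)$. \done

The next lemma says that an accurate sum requires dependence. It tolerates an amount of information about the individual summands that is far larger than the dependence.

\begin{lemma}\label{lem:source}
Let $g_1,\dots,g_N$ be square-integrable random vectors in $\R^d$ with sum $S$, and let $\Pi$ be a random variable. Put
\[
\mathcal K_n=\E D(P_{g_n|\Pi}\|\mathcal N),\qquad \mathcal I_n=I(g_n;g_{-n}\mid\Pi).
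\]
Suppose that, for some $\delta\le\eta^2/7$ and $s\le\delta N$,
\[
\sum_n\E\|g_n\|^2\ge(1-\delta)Nd,\qquad\sum_n\mathcal K_n\le\delta Nd,\qquad\sum_n\mathcal I_n\le\frac{sd}2 .
\]
Then $\E\|S-\E[S|\Pi]\|^2\ge(1-\eta)^2Nd/(2+(1+\eta)s)$.
\end{lemma}

\emph{Proof.} For a random variable $U$ jointly distributed with $(g_n,\Pi)$, define
\[
\Psi_n(U)=\E\|\E[g_n|\Pi,U]\|^2-2(1+\eta)\,\E D(P_{g_n|\Pi,U}\|\mathcal N).
\]
The inequality $\|m\|^2\le2D(Q\|\mathcal N)$ gives $\Psi_n(U)\le-\eta\,\E\|\E[g_n|\Pi,U]\|^2\le0$. Fix $\iota>0$ and choose $U_n$ whose value is within $\iota$ of the supremum of $\Psi_n$. Generate each $U_n$ from $(g_n,\Pi)$ with fresh independent randomness. Let $\Pi'=(\Pi,U_1,\dots,U_N)$ and
\[
m_n=\E[g_n|\Pi,U_n],\qquad \tilde m_n=\E[g_n|\Pi,U_n,g_{-n}]=\E[g_n|\Pi',g_{-n}].
\]
Comparing $U_n$ with a constant gives
\begin{equation}\label{eq:m}
\E\|m_n\|^2\le(4\mathcal K_n+\iota)/\eta .
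\end{equation}
Comparing $U_n$ with the pair $(U_n,g_{-n})$ gives
\begin{equation}\label{eq:mt}
\E\|\tilde m_n-m_n\|^2\le2(1+\eta)I(g_n;g_{-n}|\Pi,U_n)+\iota\le2(1+\eta)\mathcal I_n+\iota .
\end{equation}
The last step uses $I(g_n,U_n;g_{-n}|\Pi)=\mathcal I_n$.

Let $e=S-\E[S|\Pi']$. Since $e-g_n$ is a function of $(\Pi',g_{-n})$, we have $\E\ip e{g_n-\tilde m_n}=\E\|g_n-\tilde m_n\|^2$. Since $\sum_nm_n$ is a function of $\Pi'$, summing over $n$ gives
\[
\sum_n\E\|g_n-\tilde m_n\|^2=\E\|e\|^2-\E\Big\langle e,\sum_n(\tilde m_n-m_n)\Big\rangle
\le\E\|e\|^2+\Big(\E\|e\|^2\cdot N\sum_n\E\|\tilde m_n-m_n\|^2\Big)^{1/2}.
\]
The left side equals $\sum_n(\E\|g_n\|^2-\E\|m_n\|^2-\E\|\tilde m_n-m_n\|^2)$. Write $\E\|S-\E[S|\Pi]\|^2=xNd$, so that $\E\|e\|^2\le xNd$. Insert \eqref{eq:m} and \eqref{eq:mt}, and let $\iota\to0$. We obtain
\[
1-\eta\le1-\delta-4\delta/\eta-2\delta\le x+\sqrt{x(1+\eta)s}.
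\]
If $x\ge1-\eta$, the claim is immediate. Otherwise $(1-\eta)^2-2x\le(1-\eta-x)^2\le x(1+\eta)s$, which proves it. \done

The next lemma bounds the dependence created in one slot. For $x=(x_1,\dots,x_N)\in(\R^\ell)^N$, let $P_x$ be the law of $Y=\sum_mh_mx_m+W$, and put $u=\frac1\ell\sum_m\|x_m\|^2$.

\begin{lemma}\label{lem:slot}
There is a countably valued map $M$ on $(\R^\ell)^N$, whose level sets are products of $N$ sets, with the following properties.
\begin{enumerate}
\item[(i)] In a fixed prefix code, $M(x)$ has length at most $C\ell^2\log^4(N\ell(2+u))$.
\item[(ii)] There are laws $Q_n$, depending only on $M(x)$ and $x_{-n}$, such that
\[
\sum_nD(P_x\|Q_n)\le(1+\eta)\,\frac\ell2\,\frac{\mu_h^2u}{\sigma_h^2u+1}+\frac C{N^2}.
\]
\end{enumerate}
\end{lemma}

\emph{Proof.} Fix $\tau\in(0,1/2)$, small in terms of $\eta$. We divide the proof into five steps.

\emph{Step 1: Shifting one gain.}
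Let $\nu$ be the gain law. For a compact interval $\mathcal J$ on which its density is positive, let $m_{\mathcal J}=\E[h|h\in\mathcal J]$ and $\sigma^2=\E[(h-m_{\mathcal J})^2;h\in\mathcal J]$. Choose $\mathcal J$ so large that $\sigma^2\ge(1-\tau)\sigma_h^2$. The bounded function $\psi(h)=(h-m_{\mathcal J})1_{\mathcal J}(h)/\sigma^2$ satisfies
\[
\E\psi=0,\qquad \E[h\psi]=1,\qquad \E\psi^2=\sigma^{-2}.
\]
Put $a_*=1/(2\|\psi\|_\infty)\le\sigma/2$. For $|a|\le a_*$, the law $\nu_a=(1+a\psi)\nu$ has mean $\mu_h+a$, and $D(\nu_a\|\nu)\le a^2/\sigma^2$.

Let $\mathsf T_a$ be the increasing map that transports $\nu$ to $\nu_a$. It is the identity outside $\mathcal J$ and maps $\mathcal J$ to itself. The two distribution functions differ by at most $|a|\E|\psi|$, and the density of $\nu$ is bounded below on $\mathcal J$. Hence, for $h\sim\nu$,
\begin{equation}\label{eq:transport}
\E[h+a-\mathsf T_a(h)]=0,\qquad|h+a-\mathsf T_a(h)|\le C|a|.
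\end{equation}

\emph{Step 2: Revealing the dominant signals.}
Let $\bar x_m$ be $x_m$ with each coordinate rounded toward zero to a multiple of $(\ell N^5)^{-1/2}$. Then
\begin{equation}\label{eq:round}
\E\Big\|\sum_mh_m(x_m-\bar x_m)\Big\|^2\le CN^{-3}.
\end{equation}
The message $M$ begins with the index and value of the first $\bar x_m$ of maximal norm. This determines
\[
\rho=N\ell\big(1+\max_m\|\bar x_m\|^2\big),\qquad\lambda=\frac{c_0}{\log\rho},\qquad r=\lceil5\log_2\rho\rceil .
\]
The small constant $c_0$ is fixed last. The constants in Steps 3 and 4 do not depend on it.

We now select disjoint batches of nodes $\mathcal B_r,\mathcal B_{r-1},\dots,\mathcal B_0$, in this order. To form $\mathcal B_j$, start with $A_j=\rho^{-6}I$. While some unselected node has $\|\bar x_m\|^2_{A_j^{-1}}>\lambda$, select the first such node, append $(m,\bar x_m)$ to $M$, and add $\bar x_m\bar x_m^\top$ to $A_j$. Then append an end marker. Let $\mathcal U$ be the set of nodes that are never selected. The final matrices satisfy
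\begin{equation}\label{eq:dominate}
\|\bar x_m\|^2_{A_j^{-1}}\le\lambda\qquad\text{for }m\in\mathcal U\cup\mathcal B_0\cup\dots\cup\mathcal B_{j-1}.
\end{equation}

Given the earlier entries, each entry of $M$ imposes a separate condition on each $x_m$. So the level sets of $M$ are products. Each selection multiplies $\det A_j$ by more than $1+\lambda$, and $A_j\preceq(\rho^{-6}+\rho)I$. Therefore $|\mathcal B_j|\le C\ell\log^2\rho$. There are $r+1$ batches, and a universal code for integers spends $C\ell\log\rho$ bits on each entry. Since $\rho\le(N\ell(2+u))^2$, this proves (i).

For a selected node $n$, let $Q_n$ be the law of $\sum_mh_m\bar x_m+W$. By Lemma~\ref{lem:shift} and \eqref{eq:round}, $D(P_x\|Q_n)\le CN^{-3}$. For $n\in\mathcal U$, let $Q_n$ be the law of $\sum_{m\ne n}h_m\bar x_m+W$. Fix such an $n$. We will hide $h_n\bar x_n$ by modifying the other gains and the noise.

\emph{Step 3: Hiding most of the signal.}
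Write $W=\sqrt{1-\tau}\,W_0+\sqrt\tau\,W_1$ with $W_0,W_1$ independent standard Gaussians. Let $\mathcal V=(\mathcal U\cup\mathcal B_0)\setminus\{n\}$ and
\[
\Sigma_n=\sigma^2\sum_{m\in\mathcal V}\bar x_m\bar x_m^\top+(1-\tau)I,\qquad\lambda_n=\|\bar x_n\|^2_{\Sigma_n^{-1}}.
\]
Since $\Sigma_n\succeq cA_0$, \eqref{eq:dominate} gives $\lambda_n\le C\lambda$. Put $\alpha_m=\sigma^2\bar x_m^\top\Sigma_n^{-1}\bar x_n$ and $w=\sqrt{1-\tau}\,\Sigma_n^{-1}\bar x_n$. Then
\begin{equation}\label{eq:decomp}
\bar x_n=\sum_{m\in\mathcal V}\alpha_m\bar x_m+\sqrt{1-\tau}\,w,\qquad
\sum_{m\in\mathcal V}\frac{\alpha_m^2}{\sigma^2}+\|w\|^2=\lambda_n .
\end{equation}
Let $\xi=h_n1\{h_n^2\le c_1/\lambda\}$, where $c_1$ is small enough that $\xi^2\sigma^2\lambda_n\le a_*^2$ always. In particular $\xi^2\lambda_n\le1$. For $m\in\mathcal V$, put $a_m=\xi\alpha_m$ and $h'_m=\mathsf T_{a_m}(h_m)$. Also put $W_0'=W_0+\xi w$.

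The law of $((h'_m)_{m\in\mathcal V},W'_0)$ has density $\mathcal L=\E_\xi\mathcal L_\xi$ with respect to that of $((h_m)_{m\in\mathcal V},W_0)$, where
\[
\mathcal L_\xi=e^{\xi\ip w{W_0}-\xi^2\|w\|^2/2}\prod_{m\in\mathcal V}\big(1+\xi\alpha_m\psi(h_m)\big).
\]
If $\xi'$ is an independent copy of $\xi$, then
\[
\E\mathcal L^2=\E\Big[e^{\xi\xi'\|w\|^2}\prod_{m\in\mathcal V}\Big(1+\xi\xi'\frac{\alpha_m^2}{\sigma^2}\Big)\Big]
\le\E e^{\xi\xi'\lambda_n}\le1+(\E\xi)^2\lambda_n+C\lambda_n^2 .
\]
For fixed $\xi$, the variable $\log\mathcal L_\xi$ has mean in $[-\xi^2\lambda_n,0]$. By Hoeffding's lemma, it is sub-Gaussian about its mean with variance proxy $C\xi^2\lambda_n$. Using $|e^y-1|\le|y|e^{|y|}$ and Cauchy--Schwarz, we get $\E|\mathcal L_\xi-1|^3\le C|\xi|^3\lambda_n^{3/2}$. Jensen's inequality then gives $\E|\mathcal L-1|^3\le C\lambda_n^{3/2}$. Finally,
\[
y\log y-y+1\le\tfrac12(y-1)^2+\tfrac12|y-1|^3\qquad(y\ge0).
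\]
The relative entropy of this first modification is therefore
\begin{equation}\label{eq:first}
\E[\mathcal L\log\mathcal L]\le\big(\tfrac12(\E\xi)^2+C\sqrt\lambda\big)\lambda_n .
\end{equation}

\emph{Step 4: Hiding the remainder.}
The modified gains realize the desired shift only in mean. They leave the remainder $t_1=\sum_{m\in\mathcal V}(h_m+a_m-h'_m)\bar x_m$, which we pass through the other batches. For $j=1,\dots,r$ and $m\in\mathcal B_j$, set
\[
a_m=\bar x_m^\top A_j^{-1}t_j\cdot1\{\|t_j\|_{A_j^{-1}}\le a_*\},\qquad h'_m=\mathsf T_{a_m}(h_m),
\]
\[
t_{j+1}=\sum_{m\in\mathcal B_j}(h_m+a_m-h'_m)\bar x_m,\qquad e_j=t_j-\sum_{m\in\mathcal B_j}a_m\bar x_m .
\]
Let $V_0=\sum_{m\in\mathcal V}a_m^2$ and $V_j=\sum_{m\in\mathcal B_j}a_m^2$. Then $V_j\le\|t_j\|^2_{A_j^{-1}}$ for $j\ge1$, and $V_j\le a_*^2$ for all $j\ge0$.

The gains in each group are independent of the variables that determine their shifts. Conditionally on those variables, \eqref{eq:transport} and \eqref{eq:dominate} show that $t_j$ is a sum of independent centered vectors whose $A_j^{-1}$-norms are at most $C\sqrt\lambda|a_m|$. Hence, for small $c_0$ and by Lemma~\ref{lem:pinelis},
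\begin{equation}\label{eq:contract}
\E V_j\le C\lambda\,\E V_{j-1}\le\tfrac12\E V_{j-1},\qquad
\Pr\big(\|t_j\|_{A_j^{-1}}>a_*\big)\le2e^{-c/\lambda}.
\end{equation}
Given all variables used before batch $j$, the vector $(h'_m)_{m\in\mathcal B_j}$ has law $\bigotimes_m\nu_{a_m}$. By the chain rule and convexity, the batches add at most $\sigma^{-2}\sum_{j\ge1}\E V_j\le C\lambda\lambda_n$ to \eqref{eq:first}. Define
\[
Y'=\sum_{m\ne n}h'_m\bar x_m+\sqrt{1-\tau}\,W'_0,\qquad Y^0=\sum_{m\ne n}h_m\bar x_m+\sqrt{1-\tau}\,W_0 .
\]
Data processing gives $D(Y'\|Y^0)\le(\frac12(\E\xi)^2+C\sqrt\lambda)\lambda_n$. For small $c_0$, this is at most $\frac12(1+\tau)\mu_h^2\lambda_n$.

\emph{Step 5: Summing over the nodes.}
By \eqref{eq:decomp} and telescoping, $Y=Y'+e+\sqrt\tau\,W_1$, where
\[
e=\sum_mh_m(x_m-\bar x_m)+(h_n-\xi)\bar x_n+\sum_{j=1}^re_j+t_{r+1}.
\]
The first term is bounded in \eqref{eq:round}. The second has mean square at most $C\rho e^{-c/\lambda}$, because the gains are sub-Gaussian. If $\|t_j\|_{A_j^{-1}}\le a_*$, then $e_j=\rho^{-6}A_j^{-1}t_j$ and $\|e_j\|^2\le a_*^2\rho^{-6}$. Otherwise $\|e_j\|^2=\|t_j\|^2\le C\rho$. By \eqref{eq:contract}, for small $c_0$, we get $\E\|e_j\|^2\le C\rho^{-6}$ and $\E\|t_{r+1}\|^2\le C\rho2^{-r}\le C\rho^{-4}$. Since $\rho\ge N$, it follows that $\E\|e\|^2\le CN^{-3}$.

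The law of $Y^0+\sqrt\tau\,W_1$ is $Q_n$, so Lemma~\ref{lem:shift} yields
\[
D(P_x\|Q_n)\le\tfrac12(1+\tau)\mu_h^2\lambda_n+CN^{-3}\qquad(n\in\mathcal U).
\]
Let $\Xi=\sum_{m\in\mathcal U\cup\mathcal B_0}\bar x_m\bar x_m^\top$ and $\Sigma=\sigma^2\Xi+(1-\tau)I$. The Sherman--Morrison formula gives $\lambda_n=(1+\sigma^2\lambda_n)\|\bar x_n\|^2_{\Sigma^{-1}}$, and $\sigma^2\lambda_n\le\tau$ for small $c_0$. Also $\operatorname{tr}\Xi\le\ell u$. Concavity in the eigenvalues of $\Xi$ gives
\[
\sum_{n\in\mathcal U}\lambda_n\le(1+\tau)\operatorname{tr}(\Xi\Sigma^{-1})
\le\frac{(1+\tau)\,\ell u}{\sigma^2u+1-\tau}
\le\frac{1+\tau}{1-\tau}\cdot\frac{\ell u}{\sigma_h^2u+1}.
\]
Choosing $\tau$ with $(1+\tau)^2/(1-\tau)\le1+\eta$ proves (ii). \done

The last lemma supplies the digital anchors.

\begin{lemma}\label{lem:digital}
Let $\SNR\ge1$ and $\beta\in(0,1/2]$, and let node $n$ hold $u_n\in[-B,B]^d$. There is a protocol of power $P$ that estimates $\frac1N\sum_nu_n$ with mean squared error at most $16dB^2\beta$, in $C\lceil N/\ell\rceil\log^2(2\ell)\log^2(1/\beta)$ rounds.
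\end{lemma}

\emph{Proof.} Suppose first that $\ell\ge2$, and put $m=\lfloor\ell/2\rfloor$. Serve the nodes in groups of at most $m$. We show how a group can add vectors $b_n\in\{0,1\}^{\ell-m}$.

In slot $t$, node $n$ sends a pilot of amplitude $\sqrt m$ on a coordinate of its own. It sends $c_{n,t}b_n$ on the $\ell-m$ shared coordinates, starting from $c_{n,1}=1$. Feedback gives it $\hat h_{n,t}$, which is $h_{n,t}$ plus Gaussian noise of variance $1/m$. It then sets $c_{n,t+1}=(1-\varrho\hat h_{n,t})c_{n,t}$, where $\varrho=\mu_h/\E\hat h^2$. Since $\E(1-\varrho\hat h)^2\le1-c$, we have $\E c_{n,t+1}^2\le(1-c)^t$, and the power constraint holds. After $t_0$ slots, on the shared coordinates,
\[
\varrho\sum_{t\le t_0}Y_t-\sum_nb_n=-\sum_nc_{n,t_0+1}b_n+\varrho\sum_{t\le t_0}\Big(W_t+\sum_n(h_{n,t}-\hat h_{n,t})c_{n,t}b_n\Big).
\]
For $t_0=\lceil C\log(2\ell)\rceil$, each coordinate of the first term has root mean square at most $1/8$. Each coordinate of the second is centered, with variance at most $Ct_0$. Averaging $Ct_0$ independent runs and rounding gives each count correctly with probability at least $3/4$. If $\ell=1$, the same guarantee follows by serving one node at a time and averaging $C$ copies of $Y_t/\mu_h$.

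Take the median of $C\log(1/\beta)$ such estimates, clipped to the range of the count. It is wrong with probability at most $\beta$. Apply this to the first $\lceil\log_2(1/\beta)\rceil$ binary digits of each coordinate of $(u_n+B)/(2B)$. By Minkowski's inequality, each coordinate of the resulting mean has root mean square error at most $2B\sqrt\beta+2B\beta\le4B\sqrt\beta$. Counting the slots completes the proof. \done

\subsection{Proof of Theorem \ref{th:sum}}\label{app:sum}

Under uncoded repetition, each received coordinate is $\mu_h\sqrt P$ times a coordinate of $S$, plus a disturbance of variance $\sigma_h^2NP+1$. The disturbances are uncorrelated with $S$ and across rounds. The best linear estimate therefore has error $Nd/(1+K\gamma)$.

For the converse we prove a more general statement, which is also used for learning. Let $1\le s_0\le N$, let $g_0,g_1,\dots,g_N$ be independent with law $\mathcal N$, and put $Z=S+\sqrt{N/s_0}\,g_0$. The symbols $g$ and $g_{-n}$ never include $g_0$.

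\begin{proposition}\label{prop}
Condition $(g_0,g)$ on an event $\mathcal E$ of probability at least $1-N^{-2}$, and give $Z$ to the nodes and the PS in advance. Under this law, every $K$-round protocol of power $P$ satisfies
\begin{equation}\label{eq:prop}
\E\|\hat S-S\|^2\ge\frac{(1-\eta)Nd}{1+s_0+(1+s_0)^{-1}+K\gamma}\qquad\text{if }K\ell\Lambda^4+s_0\le cN .
\end{equation}
If $s_0=1$, it also satisfies \eqref{eq:sumB}.
\end{proposition}

Let $M_t=M(X_{1,t},\dots,X_{N,t})$ be the message of Lemma~\ref{lem:slot}. Let $\Pi_t$ consist of the seed, $Z$, and $M_1,Y_1,\dots,M_t,Y_t$. Define $\mathcal K_n$ and $\mathcal I_n$ as in Lemma~\ref{lem:source}, with $\Pi=\Pi_T$. The variables $u_t=\frac1\ell\sum_n\|X_{n,t}\|^2$ satisfy $\frac1T\sum_t\E u_t\le NP$. Steps 1--3 prove the proposition, and Step 4 deduces the theorem.

\emph{Step 1: Bounding the dependence.}
Before conditioning on $\mathcal E$,
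\[
I(g_n;g_{-n}|Z)=I(g_n;Z|g_{-n})-I(g_n;Z)
=\frac d2\log\Big(1+\frac{s_0}N\Big)+\frac d2\log\Big(1-\frac{s_0}{N(1+s_0)}\Big)
\le\frac d{2N}\cdot\frac{s_0^2}{1+s_0}.
\]
Conditioning on $\mathcal E$ turns a mutual information $I$ into at most $(I+H(1_{\mathcal E}))/\Pr(\mathcal E)$. Hence
\[
\sum_nI(g_n;g_{-n}|\Pi_0)\le\frac d2\Big(\frac{s_0^2}{1+s_0}+\frac{C\log N}N\Big).
\]
Given $\Pi_{t-1}$, each $X_{n,t}$ is a function of $g_n$. By Lemma~\ref{lem:rect}, revealing $M_t$ does not increase any term of this sum. Revealing $Y_t$ increases the $n$th term by at most
\[
I(g_n;Y_t|g_{-n},\Pi_{t-1},M_t)\le\E D(P_{X_t}\|Q_n),
\]
because $Q_n$ is a function of the conditioning variables. Lemma~\ref{lem:slot}(ii) and Jensen's inequality now give
\begin{equation}\label{eq:dep}
\sum_n\mathcal I_n\le\frac{sd}2,\qquad
s=\frac{s_0^2}{1+s_0}+(1+\eta)K\gamma+C\Big(\frac{\log N}N+\frac K{N^2}\Big).
\end{equation}

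\emph{Step 2: Bounding the individual information.}
Relative entropy with respect to a product law is superadditive, so
\[
\sum_n\mathcal K_n\le\E D(P_{g|\Pi}\|\mathcal N^{\otimes N})\le\log\frac1{\Pr(\mathcal E)}+I(g;\Pi).
\]
We expand $I(g;\Pi)$ by the chain rule. The conditioning argument of Step 1 gives $I(g;Z)\le Cd\log N$. The output $Y_t$ contributes at most $\frac\ell2\log(1+CN\E u_t)$, by the Gaussian maximum entropy bound. The message $M_t$ contributes at most its expected code length. The function $y\mapsto\log^4(e^3+y)$ is concave on $y\ge0$, so Lemma~\ref{lem:slot}(i) and Jensen's inequality give
\begin{equation}\label{eq:ind}
\sum_n\mathcal K_n\le CT\ell^2\Lambda^4=CKd\ell\Lambda^4 .
\end{equation}
Also, $\sum_n\|g_n\|^2$ has second moment at most $3(Nd)^2$ before conditioning. By Cauchy--Schwarz, after conditioning,
\begin{equation}\label{eq:second}
\sum_n\E\|g_n\|^2\ge(1-2/N)Nd .
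\end{equation}

\emph{Step 3: Establishing the error bounds.}
By \eqref{eq:dep}--\eqref{eq:second} and $\gamma\le C$, Lemma~\ref{lem:source} applies with $\delta=C(K\ell\Lambda^4+s_0)/N$ when $c$ is small. The last term of $s$ is then at most $\eta$. Since
\[
2+\frac{s_0^2}{1+s_0}=1+s_0+\frac1{1+s_0},
\]
we obtain \eqref{eq:prop} after replacing $\eta$ by a fixed fraction of itself.

Now let $s_0=1$ and let $K$ be arbitrary. Writing $\mathsf h$ for differential entropy, we have
\[
\sum_n\mathsf h(g_n|g_{-n},\Pi)=\frac{Nd}2\log(2\pi)+\frac12\sum_n\E\|g_n\|^2-\sum_n(\mathcal K_n+\mathcal I_n)
\ge\frac{Nd}2\log(2\pi e)-CKd\ell\Lambda^4 .
\]
Choose the $n$ with the largest term. The vector $\hat S-\sum_{m\ne n}g_m$ estimates $g_n$ from $(g_{-n},\Pi)$ with error $\hat S-S$. So $\E\|\hat S-S\|^2\ge\frac d{2\pi e}\exp(\frac2d\mathsf h(g_n|g_{-n},\Pi))$, which gives \eqref{eq:sumB}. This proves the proposition.

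\emph{Step 4: Removing the side information.}
Let $\mathcal E$ depend only on $g$, and consider a protocol that does not use $Z$. The bound \eqref{eq:sumB} applies to it directly. Write its error as $xNd$. The vector $Z-S$ is centered and independent of $\hat S-S$. A suitable convex combination of $\hat S$ and $Z$ therefore has error $Nd/(1/x+s_0)$. Apply \eqref{eq:prop} to that combination, with $s_0=\eta^{-1/2}$. This gives
\[
\frac1x\le\frac{1+s_0+s_0^{-1}+K\gamma}{1-\eta}-s_0=\frac{1+K\gamma+2\sqrt\eta}{1-\eta}.
\]
Decreasing $\eta$ and $c$ proves \eqref{eq:sumA}. Thus \eqref{eq:sumA} and \eqref{eq:sumB} hold, and they remain true when $g$ is conditioned on an event of probability at least $1-N^{-2}$. \done

\subsection{Proof of Theorem \ref{th:strong}}\label{app:strong}

\emph{Step 1: The converse.}
For $\chi>1$, condition on the event $\mathcal E=\{\sum_n\|g_n\|^2\le\chi Nd\}$, and put
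\[
f_n(\theta)=\frac\mu2\|\theta\|^2-a\ip{g_n}\theta,\qquad a^2=\frac G{\chi d}.
\]
Then $\theta^*=aS/(\mu N)$ and $\nabla f_n(\theta^*)=a(S/N-g_n)$. On $\mathcal E$, the gradient power at $\theta^*$ is at most $G$, and $F(0)-F(\theta^*)\le G/(2\mu)\le\Delta$. So the instance belongs to the class. With $\hat S=\mu N\hat\theta/a$,
\begin{equation}\label{eq:reduction}
F(\hat\theta)-F(\theta^*)=\frac{G}{2\chi\mu dN^2}\|\hat S-S\|^2 .
\end{equation}
The Chernoff bound gives $\Pr(\mathcal E^c)\le(\chi e^{1-\chi})^{Nd/2}$. For $\chi=20$, this is at most $N^{-2}$ for every $N$. For $\chi=1+\eta$, it is at most $N^{-2}$ when $N$ is large, which $K\ell\Lambda^4\le cN$ ensures. Part (i) follows from Step 4 of Appendix~\ref{app:sum}, after adjusting $\eta$.

\emph{Step 2: One stage of the algorithm.}
Assume that $\E[F(\bar\theta)-F(\theta^*)]\le\Delta_j$ at the start of stage $j$. This holds for $j=0$. Let $e=\hat g-\nabla F(\bar\theta)$, and let $\tilde\theta$ minimize $\tilde F=F+\ip e\cdot$. Put $\varphi=\tilde F-\tilde F(\tilde\theta)$. Strong convexity gives, for every $\theta$,
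\begin{equation}\label{eq:compare}
\Big|\sqrt{\varphi(\theta)}-\sqrt{F(\theta)-F(\theta^*)}\Big|\le\frac{\|e\|}{\sqrt{2\mu}} .
\end{equation}
Indeed, $F(\theta)-F(\theta^*)=\varphi(\theta)-\ip e{\theta-\tilde\theta}+F(\tilde\theta)-F(\theta^*)$. Here $\|\theta-\tilde\theta\|^2\le2\varphi(\theta)/\mu$ and $\nabla F(\tilde\theta)=-e$, so Lemma~\ref{lem:opt} gives one direction. The other is symmetric.

The inner loop runs \eqref{eq:step} with $v_k=\nabla\tilde F(z_k)+\zeta_k$, where $\zeta_k$ is conditionally centered. Let $\Phi_k=\varphi(\theta_k)+\frac\mu2\|p_k-\tilde\theta\|^2$. By \eqref{eq:compare},
\[
\E\Phi_0\le2\E\varphi(\bar\theta)\le\bar\Phi:=4(\Delta_j+\epsilon_j).
\]
The noise adds at most $\E\|\zeta_k\|^2/(2L)$ to the expectation of each of the two terms of $\Phi_{k+1}$. Lemma~\ref{lem:opt} therefore gives
\[
\E\Phi_{k+1}\le(1-q)\E\Phi_k+\E\|\zeta_k\|^2/L .
\]
By smoothness, $\varphi(z_k)\le2\varphi(\theta_k)+L\|z_k-\theta_k\|^2\le2\varphi(\theta_k)+\mu\|p_k-\theta_k\|^2\le6\Phi_k$. Applying \eqref{eq:coco} twice with $y=\tilde\theta$,
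\[
\frac1N\sum_n\|\nabla f_n(z_k)-\nabla f_n(\bar\theta)\|^2\le4L\big(\varphi(z_k)+\varphi(\bar\theta)\big)\le24L\Phi_k+4L\Phi_0 .
\]
So the level $28L\bar\Phi$ used by the algorithm is valid as long as $\E\Phi_k\le\bar\Phi$. In that case \eqref{eq:uncoded} and the choice of $b$ give $\E\|\zeta_k\|^2/L\le q\omega\bar\Phi$. By induction,
\[
\E\Phi_k\le\big(\omega+(1-\omega)(1-q)^k\big)\bar\Phi\le\bar\Phi,
\]
and hence $\E\Phi_{k_0}\le2\omega\bar\Phi=\tau^2(\Delta_j+\epsilon_j)$. By \eqref{eq:compare} and Minkowski's inequality,
\[
\sqrt{\E[F(\theta_{k_0})-F(\theta^*)]}\le(1+\tau)\sqrt{\epsilon_j}+\tau\sqrt{\Delta_j}=\sqrt{\Delta_{j+1}} .
\]
If $\|\theta\|>2\sqrt{2\Delta/\mu}$, then $F(\theta)>F(0)$, so the reset can only decrease $F$. The final risk is thus at most $\Delta_J=\epsilon$.

\emph{Step 3: Counting rounds.}
The inner loops use $Jbk_0\le CK_{\rm acc}(\epsilon)$ rounds. By \eqref{eq:coco} and Minkowski's inequality, $\Gamma_j$ is a valid level for an uncoded anchor. Also $\Gamma_j\le(1+\tau)G+4L\Delta_j/\tau$. The uncoded anchors therefore use at most
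\[
\frac{(1+\tau)^3}{(1-\sqrt\tau)^2(1-\tau)}\cdot\frac G{2\mu N\gamma\epsilon}+CJ\Big(1+\frac\kappa{N\gamma}\Big)
\]
rounds. Taking $\tau$ small proves (ii).

For (iii), the reset ensures that $\|\nabla f_n(\bar\theta)\|\le B:=\sqrt{NG}+3L\sqrt{2\Delta/\mu}$. Since $\epsilon_j\ge\epsilon/3$, it suffices to apply Lemma~\ref{lem:digital} with $\beta=\mu\epsilon/(24dB^2)$ in each of the $J$ stages. \done

\subsection{Proof of Theorem \ref{th:convex}}\label{app:convex}

\emph{Step 1: The converse.}
We use Proposition~\ref{prop} with $\eta=1/2$, $s_0=K\gamma$, and
\[
\mathcal E=\Big\{\sum_{n\ge1}\|g_n\|^2\le2Nd,\ \|g_0\|^2\le20d\Big\}.
\]
For small $c$ and $d\ge\log N$, its hypotheses hold by the Chernoff bound above and $\gamma\le C$. Put
\[
f_n(\theta)=\frac\mu2\|\theta\|^2-a\ip{g_n-Z/N}\theta,\qquad a^2=\frac G{2d},\qquad\mu=\frac1R\sqrt{\frac{10G}{Ns_0}}\le L .
\]
Then $\theta^*=a(S-Z)/(\mu N)$ and $\nabla f_n(\theta^*)=a(S/N-g_n)$. On $\mathcal E$ we have $\|\theta^*\|\le R$, and the gradient power at $\theta^*$ is at most $G$. The identity \eqref{eq:reduction} holds with $\chi=2$ and $\hat S=Z+\mu N\hat\theta/a$. By \eqref{eq:prop}, $\E\|\hat S-S\|^2\ge Nd/(7s_0)$. The risk is therefore at least
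\[
\frac G{28\mu Ns_0}\ge\frac R{90}\sqrt{\frac G{N\gamma K}} .
\]

\emph{Step 2: Achievability.}
Replace each $f_n$ by $f_n+\frac\mu2\|\cdot\|^2$, with $\mu=\epsilon/R^2$, and let $\theta_\mu$ be the new minimizer. Risk $\epsilon/2$ for the new problem implies risk $\epsilon$ for $F$. Also $F(\theta_\mu)-F(\theta^*)\le\epsilon/2$. The new local gradients at $\theta_\mu$ are the vectors $\nabla f_n(\theta_\mu)$ minus their average. By \eqref{eq:coco}, their power is at most $2G+2L\epsilon$. The new condition number is at most $2LR^2/\epsilon$, and the initial gap is at most $LR^2/2$. Theorem~\ref{th:strong}(ii) gives the stated number of rounds. \done

\begin{thebibliography}{99}
\bibitem{PFC} R. Paul, Y. Friedman, and K. Cohen, ``Accelerated gradient descent learning over multiple access fading channels,'' arXiv:2107.12452, 2021.
\bibitem{AG} M. M. Amiri and D. G\"und\"uz, ``Federated learning over wireless fading channels,'' \emph{IEEE Trans. Wireless Commun.}, vol. 19, 2020.
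\bibitem{ZWH} G. Zhu, Y. Wang, and K. Huang, ``Broadband analog aggregation for low-latency federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, vol. 19, 2020.
\bibitem{COTAF} T. Sery, N. Shlezinger, K. Cohen, and Y. C. Eldar, ``Over-the-air federated learning from heterogeneous data,'' \emph{IEEE Trans. Signal Process.}, vol. 69, 2021.
\bibitem{SC} T. Sery and K. Cohen, ``On analog gradient descent learning over multiple access fading channels,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{JMT} S. K. Jha, P. Mayekar, and H. Tyagi, ``Fundamental limits of over-the-air optimization: Are analog schemes optimal?'' arXiv:2109.05222, 2021.
\bibitem{Jha} S. Jha, ``Fundamental limits of distributed optimization over multiple access channel,'' arXiv:2310.03371, 2023.
\bibitem{LBO} C.-Z. Lee, L. P. Barnes, and A. \"Ozg\"ur, ``Over-the-air statistical estimation,'' arXiv:2103.04014, 2021.
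\bibitem{Gastpar} M. Gastpar, ``Uncoded transmission is exactly optimal for a simple Gaussian `sensor' network,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{NG} B. Nazer and M. Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{SV} R. Soundararajan and S. Vishwanath, ``Communicating linear functions of correlated Gaussian sources over a MAC,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{MH} T. L. Marzetta and B. M. Hochwald, ``Capacity of a mobile multiple-antenna communication link in Rayleigh flat fading,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.
\bibitem{HW} A. P. Hekstra and F. M. J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, 1989.
\bibitem{Austin} T. Austin, ``Measure concentration and the weak Pinsker property,'' \emph{Publ. Math. IH\'ES}, vol. 128, 2018.
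\bibitem{BBN} K. Ball, F. Barthe, and A. Naor, ``Entropy jumps in the presence of a spectral gap,'' \emph{Duke Math. J.}, vol. 119, 2003.
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Proc. NIPS}, 2011.
\bibitem{JZ} R. Johnson and T. Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{Proc. NIPS}, 2013.
\bibitem{GL} S. Ghadimi and G. Lan, ``Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II,'' \emph{SIAM J. Optim.}, vol. 23, 2013.
\bibitem{FGKS} R. Frostig, R. Ge, S. M. Kakade, and A. Sidford, ``Competing with the empirical risk minimizer in a single pass,'' in \emph{Proc. COLT}, 2015.
\bibitem{Nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{AST} A. d'Aspremont, D. Scieur, and A. Taylor, ``Acceleration methods,'' \emph{Found. Trends Optim.}, vol. 5, 2021.
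\bibitem{Pinelis} I. Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol. 22, 1994.
\bibitem{AC} J. M. Altschuler and S. Chewi, ``Shifted composition I: Harnack and reverse transport inequalities,'' arXiv:2311.14520, 2023.
\end{thebibliography}
\end{document}
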